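# Boosting Past the Noise Rate with One Clean Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Kalai and Servedio showed that under random classification noise of rate $\eta$, efficient black-box boosting reaches any error above $\eta$ and in general no error below it. We ask how many correctly labeled examples it takes to remove this barrier.

Suppose the weak learner has advantage $\gamma$ and uses $m$ examples. We show that $O(m/\epsilon)$ clean examples, together with polynomially many noisy ones, suffice to reach any error $\epsilon$. This bound does not depend on $\gamma$, whereas without the noisy examples $\Omega(m/(\gamma\epsilon))$ clean ones are needed. Our booster runs in quasi-polynomial time, and in polynomial time if $\eta$ and $\epsilon$ are fixed. For any constant $c>0$, it runs in fully polynomial time if the clean sample is enlarged by a factor $O\big((\eta/((1-2\eta)\epsilon))^c\big)$. We also prove a matching lower bound: once $\epsilon$ is below $\eta$ by any constant factor, a booster needs $\Omega(m/\epsilon)$ clean examples or $2^{\Omega(m)}$ oracle calls.

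## 1 Introduction

A boosting algorithm converts a weak learner, whose hypotheses have error $\frac12-\gamma$, into a learner with arbitrarily small error $\epsilon$. Schapire [17] showed that this can be done efficiently when all labels are correct. Kalai and Servedio [10] studied the case in which each label is flipped independently with probability $\eta<\frac12$ and the weak learner tolerates such noise. They gave an efficient booster that reaches error $\eta+\tau$ for any $\tau>0$. They also showed, assuming one-way functions, that no efficient black-box booster reaches error $\eta-\tau$ for all weak learners.

Their barrier is computational. The noisy data determine the target, but a booster cannot assemble from them a sample on which the weak learner is obliged to say something new.

Someone who holds a large noisy data set can often afford to have a small one labeled carefully. *How large must this clean sample be to allow efficient boosting past the noise rate?*

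One could ignore the noisy data and boost on the clean sample alone. If the weak learner uses $m$ examples, the standard analysis asks for $\tilde O(m/(\gamma^2\epsilon))$ clean examples [6]. The factor $1/\epsilon$ pays for finding examples on which the current hypothesis errs. The factor $1/\gamma^2$ pays for the rounds of boosting, each of which may overfit the sample further. We show that noisy data remove the second factor entirely and cannot remove the first.

### 1.1 Our Results

Let $m$ be the number of examples the weak learner uses at noise rate $\frac14$ and confidence $\frac12$. Let $\epsilon\le\eta$, and put $R=32\eta/((1-2\eta)\epsilon)$.

Our main result (Theorem 7 and Corollary 8) is a black-box booster that reaches error $\epsilon$ using $O(m/\epsilon)$ clean examples. This is what a boosting-by-filtering algorithm may spend on a *single* call to the weak learner. The running time is a polynomial of degree $O(\log R)$. For every constant $c>0$, the same booster runs in fully polynomial time using $O(R^c\,m/\epsilon)$ clean examples. Neither sample bound depends on $\gamma$ or on the failure probability.

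We next show that $\Omega(m/\epsilon)$ clean examples are necessary whenever $\epsilon\le(1-\kappa)\eta$ for a constant $\kappa>0$, unless the booster makes $2^{\Omega(m)}$ oracle calls (Theorem 9). So for time bounds between quasi-polynomial and exponential, the required number of clean examples is zero above the noise rate and $\Theta(m/\epsilon)$ a constant factor below it. Even a booster that chooses which points to have labeled needs $\Omega(m\eta/\epsilon)$ true labels.

Finally, we vary the assumptions. The $O(m/\epsilon)$ bound holds in quasi-polynomial time even if the weak learner tolerates no noise (Corollary 11). The noisy examples, however, are essential: without them every algorithm needs $\Omega(m/(\gamma\epsilon))$ clean examples (Proposition 12).

### 1.2 Our approach

Fix the distribution of one round of boosting, and consider the weak learner's *average* hypothesis on it. This is a multilinear function of the distributions of the individual examples. Noisy data give an unbiased estimate of each of these distributions, and substituting the estimates gives a good approximation $H^*$ to the average hypothesis. No clean labels are involved. But the estimates are signed measures, so we cannot sample from them, and direct evaluation of $H^*$ takes exponential time.

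We use the clean sample only to speed up this evaluation. It supplies a second estimate, which is a true probability distribution. We join the two estimates by a line, with the clean one at $t=0$ and the signed one at $t=1$. Along the line, the average prediction at a point $x$ is a polynomial $g_x(t)$ with two properties.

- Because the weak learner accepts noisy examples, we can arrange that the line consists of probability distributions for $0\le t\le 1/R$. There we can estimate $g_x(t)$ by running the weak learner.
- If the clean sample is a constant factor larger than one call requires, then $g_x$ is bounded in mean square on a complex disc of radius $3$. So extrapolation to $t=1$ converges geometrically.

Thus we can compute $H^*(x)=g_x(1)$ to any desired precision, and higher precision costs only time. After random rounding, the result almost always equals the rounded value of $H^*(x)$, which does not depend on the clean sample. The next round can therefore use the same sample as if it were new.

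### 1.3 Related Work

The closest work is [10], and our lower bound adapts its unboostable weak learner. Diakonikolas et al. [3] extended boosting up to the noise rate to Massart noise. Neither paper considers additional clean labels.

Charikar, Steinhardt and Valiant [2] introduced a general model with a small trusted data set and a large untrusted one. Awasthi et al. [1] used boosting to save label queries in learning from a crowd, starting from a strong learner. Larsen and Ritzert [12] showed that noise-free boosting over a base class of VC dimension $d$ has sample complexity $\Theta(d/(\gamma^2\epsilon))$ at constant confidence. Ghai and Singh [7] used unlabeled data to save labels in agnostic boosting, with bounds that still grow polynomially in $1/\gamma$. We know of no earlier subexponential-time booster that passes the noise rate with no overhead in $\gamma$ in its number of clean labels.

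Several of our tools are borrowed. The unbiased correction for label noise appears in [11, 14]. Lemma 2 is a form of Hoeffding's variance bound for U-statistics [8]. Recovering an inaccessible value of a polynomial from accessible values on a line is familiar from random self-reduction [13] and zero-noise extrapolation [18], and is related to higher-order bias correction [15]. Random rounding as a means of reusing one random string across adaptive rounds is due to Saks and Zhou [16]; see also [9]. Our outer loop uses a clipped quadratic potential as in [5], and it withholds and recalibrates confidently classified points as in [3].

## 2 PAC Learning Preliminaries

Labels are $\pm1$. Let $f:X\to\{\pm1\}$ be the target and $\mathcal D$ a distribution on $X$. The oracle $EX(f,\mathcal D,\eta)$ returns $(x,y)$, where $x\sim\mathcal D$ and $y$ is $f(x)$ flipped independently with probability $\eta$. A *clean example* is a draw from $EX(f,\mathcal D,0)$. We assume that $0<\eta<\frac12$ is known. The error of $h$ is $\Pr_{\mathcal D}[h(x)\ne f(x)]$. For a distribution $Q$ we write $\mathrm{cor}_Q(h)=E_Q[f(x)h(x)]$.

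A *noise-tolerant $\gamma$-weak learner* in the sense of [10] works for every distribution $Q$, noise rate $\zeta<\frac12$ and failure probability $\delta$. Given $EX(f,Q,\zeta)$, it achieves error at most $\frac12-\gamma$ under $Q$ with probability at least $1-\delta$. Our lower bound holds for learners of this kind. Our upper bound needs less.

**Definition 1** *Let $0<\zeta\le\frac14$. A $(\gamma,m,\zeta)$-weak learner for a class $C$ is a randomized algorithm $A$ that maps any $m$ labeled examples to a hypothesis $h:X\to\{\pm1\}$, with the following guarantee. For every $f\in C$ and every $Q$, if the examples come from $EX(f,Q,\zeta)$ then $E[\mathrm{cor}_Q(h)^2]\ge\gamma^2$.*

A noise-tolerant $\gamma$-weak learner that uses $m$ examples when $\zeta=\frac14$ and $\delta=\frac12$ has $E[\mathrm{cor}_Q(h)^2]\ge\frac12(2\gamma)^2$. It is therefore a $(\gamma,m,\frac14)$-weak learner.

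**Definition 2** *A black-box booster with $N$ clean examples is an algorithm that receives $N$ clean examples, may call $EX(f,\mathcal D,\eta)$, and may run the weak learner on inputs of its choice. It is given the numerical parameters, but not $C$ or the code of the weak learner.*

We count as one step an oracle call, a run of the weak learner, an evaluation of a weak hypothesis, an arithmetic operation, or a toss of a coin with a computed bias. We set $\mathrm{sgn}(0)=1$, and $\mathrm{clip}(a)$ is the point of $[-1,1]$ nearest to $a$. For a signed or complex measure $\nu$, we write $\nu(u)=\int u\,d\nu$, and $|\nu|$ is its total variation measure.

## 3 Extrapolating away the clean sample

This section treats a single round of boosting. Fix a $(\gamma,m,\zeta)$-weak learner $A$, an error $\epsilon\le\eta$, and an integer $r\ge3$, which will trade clean examples against time. Put

$$\Lambda=\frac{8}{\zeta\epsilon},\qquad R=\frac{\eta\Lambda}{1-2\eta},\qquad V=\frac{2r\Lambda}{1-2\eta},$$

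$$M=\left\lceil\frac{64(m+1)}{\epsilon}\right\rceil,\qquad b=4r^2,\qquad B=\left\lceil\frac{32V^2}{\gamma^4}\right\rceil.$$

Note that $R\ge32$, and that for $\zeta=\frac14$ this is the $R$ of Section 1.1.

### 3.1 The average hypothesis

**Definition 3** *A weighting is a function $w:X\times\{\pm1\}\to[0,\frac12]$ such that, for each $x$, the values $w(x,1)$ and $w(x,-1)$ are either both zero or both at least $\epsilon/16$. Its mass is $\mu=E_{\mathcal D}[w(x,f(x))]$. If $\mu>0$, then $\mathcal D_w$ is the distribution with density $w(x,f(x))/\mu$ with respect to $\mathcal D$.*

Throughout this section $w$ is a fixed weighting. Let $\Omega=(X\times\{\pm1\})\cup\{\bot\}$. Consider the filter that keeps an example $(x,y)$ with probability $w(x,y)$, flips the label of a kept example with probability $\zeta$, and outputs $\bot$ if it does not keep the example. Let $F_{x,y}$ be its output distribution on $\Omega$, and let

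$$P=E_{x\sim\mathcal D}[F_{x,f(x)}].$$

A draw from $P$ differs from $\bot$ with probability $\mu$. Conditioned on this event, it is a draw from $EX(f,\mathcal D_w,\zeta)$.

Define an algorithm $A^+$ on inputs $\omega\in\Omega^M$ as follows. If fewer than $m+1$ entries differ from $\bot$, it outputs the zero function. Otherwise it runs $A$ on the first $m$ such entries to get $h$, takes the next such entry $(x',y')$, and outputs the function $y'h(x')\cdot h$.

Let $\phi_x(\omega)\in[-1,1]$ be the expected value at $x$ of the output of $A^+(\omega)$. The *average hypothesis* is $\bar h(x)=P^M(\phi_x)$.

**Lemma 1** *If $\mu\ge\epsilon/32$, then $\mathrm{cor}_{\mathcal D_w}(\bar h)\ge\gamma^2/4$.*

**Proof:** The number of entries other than $\bot$ is binomial with mean at least $2(m+1)$. A binomial median is at least the integer part of the mean, so there are at least $m+1$ such entries with probability at least $\frac12$. Conditioned on this, the first $m+1$ are independent draws from $EX(f,\mathcal D_w,\zeta)$. Given $h$, the sign $y'h(x')$ has mean $(1-2\zeta)\mathrm{cor}_{\mathcal D_w}(h)$. So the conditional expected correlation of the output is $(1-2\zeta)E[\mathrm{cor}_{\mathcal D_w}(h)^2]\ge\gamma^2/2$. ■

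### 3.2 A line of signed measures

We split the filter into a part that needs the label and a part that does not. Let $v(x)=\min_y w(x,y)$. Let $L_x$ be the measure with mass $\zeta v(x)$ on each of $(x,1)$ and $(x,-1)$, and mass $\frac12-2\zeta v(x)$ on $\bot$. Let $J_{x,y}=F_{x,y}-L_x$. Both measures have total mass $\frac12$, and for both labels $y$,

$$0\le J_{x,y}\le\Lambda L_x. \tag{1}$$

The first inequality holds because $F_{x,y}$ puts mass at least $\zeta v(x)$ on each labeled point and at least $\frac12$ on $\bot$. For the second, each atom of $J_{x,y}$ has mass at most $\frac12$, while $L_x$ gives it mass at least $\zeta\epsilon/16$.

To correct for label noise, let

$$\tilde J_{x,y}=\frac{(1-\eta)J_{x,y}-\eta J_{x,-y}}{1-2\eta}.$$

This signed measure also has total mass $\frac12$. If $y$ is a noisy label of $x$, then $E_y[\tilde J_{x,y}]=J_{x,f(x)}$.

For $i=1,\dots,M$, draw a block $Z_i$ of $b$ clean examples and a block $U_i$ of $B$ noisy examples, all independently. Write $Z$ and $U$ for the two lists of blocks. For $t\in\mathbf C$ define

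$$P_i(t)=\frac{1-t}{b}\sum_{(x,y)\in Z_i}J_{x,y}+\frac1B\sum_{(x,y)\in U_i}\big(L_x+t\tilde J_{x,y}\big),$$

$$g_x(t)=\big(P_1(t)\times\cdots\times P_M(t)\big)(\phi_x).$$

The function $g_x$ is a polynomial in $t$. We record three properties.

**(a)** For every $t$, the measure $P_i(t)$ has total mass $1$ and expectation $P$. By independence, $E[g_x(t)]=\bar h(x)$.

**(b)** For real $0\le t\le1/R$, the measure $P_i(t)$ is a probability distribution. This holds because (1) gives $\tilde J_{x,y}\ge-RL_x$.

**(c)** The function $H^*(x):=g_x(1)$ is determined by $w$ and $U$. It does not depend on $Z$.

For other values of $t$, the product measure may have total variation exponential in $M$. The next two lemmas show that $g_x(t)$ is nevertheless small in mean square.

For $0\le\lambda\le1$, call a random complex measure $\nu$ of bounded total variation *$\lambda$-concentrated at* a distribution $P$ if every bounded complex function $u$ satisfies

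$$E|\nu(u)|^2\le(1-\lambda)|P(u)|^2+\lambda P(|u|^2).$$

**Lemma 2** *If $\nu$ and $\nu'$ are independent and are $\lambda$-concentrated at $P$ and $P'$ respectively, then $\nu\times\nu'$ is $\lambda$-concentrated at $P\times P'$.*

**Proof:** Let $u(\omega,\omega')$ be bounded. Let $u_1(\omega)$ be its average over $\omega'\sim P'$, let $u_2(\omega')$ be its average over $\omega\sim P$, and let $u_0$ be its overall mean. All norms are in $L^2(P\times P')$. Apply the hypothesis on $\nu'$ with $\nu$ fixed, and then apply the hypothesis on $\nu$ to each resulting term. This gives

$$E|(\nu\times\nu')(u)|^2\le(1-\lambda)^2|u_0|^2+\lambda(1-\lambda)\big(\|u_1\|^2+\|u_2\|^2\big)+\lambda^2\|u\|^2.$$

We also have

$$0\le\|u-u_1-u_2+u_0\|^2=\|u\|^2-\|u_1\|^2-\|u_2\|^2+|u_0|^2.$$

Substituting this bound on $\|u_1\|^2+\|u_2\|^2$ leaves $(1-\lambda)|u_0|^2+\lambda\|u\|^2$. ■

**Lemma 3** *Let $|t|\le r$.*

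1. *For every fixed $x$, $E|g_x(t)|^2\le1$.*
2. *For every fixed $x$, $E|H^*(x)-\bar h(x)|\le\gamma^2/8$.*
3. *If $z$ is the point in any given position of $Z$, then $E|g_z(t)|^2\le V^2$.*

**Proof:** Let $u$ be bounded and put $u'=u-P(u)$. By (a), $P_i(t)(u)=P(u)+P_i(t)(u')$, and the last term has mean zero. It is a sum of $b+B$ independent terms. We bound the variance of each by its second moment.

For a clean example, Cauchy–Schwarz and $E[J_{x,f(x)}]\le P$ give

$$E|J_{x,f(x)}(u')|^2\le\tfrac12P(|u'|^2).$$

For a noisy example, (1) gives $|L_x+t\tilde J_{x,y}|\le\big(1+\frac{r\Lambda}{1-2\eta}\big)L_x\le VL_x$. Since $E[L_x]\le P$, Cauchy–Schwarz gives

$$E|(L_x+t\tilde J_{x,y})(u')|^2\le\tfrac12V^2P(|u'|^2).$$

As $P(|u'|^2)=P(|u|^2)-|P(u)|^2$, it follows that $P_i(t)$ is $\lambda(t)$-concentrated at $P$, where

$$\lambda(t)=\frac{|1-t|^2}{2b}+\frac{V^2}{2B}\le\frac12+\frac{\gamma^4}{64}\le1.$$

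By Lemma 2 and induction,

$$E|g_x(t)|^2\le(1-\lambda(t))\,\bar h(x)^2+\lambda(t).$$

This proves part 1. At $t=1$ it shows that $H^*(x)$ has variance at most $\lambda(1)\le\gamma^4/64$, which proves part 2.

For part 3, suppose $z$ lies in block $i$, and condition on $Z_i$ and $U_i$. Now $z$ is fixed, and $P_i(t)$ is a fixed measure of total variation at most $\frac12|1-t|+\frac12V\le V$. Integrating coordinate $i$ of $\phi_z$ against it leaves a fixed function of the other $M-1$ coordinates, bounded by $V$. The other blocks are unaffected by the conditioning, so Lemma 2 applies to them and gives the bound. ■

### 3.3 The Extrapolate procedure

**Input:** a weighting $w$, a clean sample $Z$, and a precision $0<\xi<1$.

**Algorithm:**

1. Draw fresh noisy blocks $U_1,\dots,U_M$.
2. Set $k=\lceil\ln(2V/\xi)/\ln(r-1)\rceil$ and $s=\lceil4(2eR)^{2k}/\xi^2\rceil$. For $l=0,\dots,k$, set
$$t_l=\frac{l}{kR},\qquad a_l=\prod_{l'\ne l}\frac{1-t_{l'}}{t_l-t_{l'}}.$$
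3. For each $l$, run $A^+$ on $s$ independent draws from $P_1(t_l)\times\cdots\times P_M(t_l)$. Let $H_l$ be the average of the $s$ outputs.
4. Return $H=\sum_l a_lH_l$.

Step 3 is possible by (b). The procedure evaluates $w$ only at points of $Z$ and $U$, and the number of these points does not depend on $\xi$.

**Lemma 4** *If $x$ is a fixed point, or the point in a given position of $Z$, then $E|H(x)-H^*(x)|\le\xi$.*

**Proof:** The $a_l$ are the Lagrange coefficients for evaluation at $1$. Hermite's remainder formula, which here is just the residue theorem, gives

$$g_x(1)-\sum_la_lg_x(t_l)=\frac1{2\pi \mathrm i}\oint_{|t|=r}\frac{g_x(t)}{t-1}\prod_{l=0}^k\frac{1-t_l}{t-t_l}\,dt.$$

On the contour we have $|t-1|\ge r-1$ and $|t-t_l|\ge r-1$, and Lemma 3 gives $E|g_x(t)|\le V$. So the left side has expected absolute value at most

$$\frac{Vr}{(r-1)^{k+2}}\le\frac{V}{(r-1)^k}\le\frac\xi2.$$

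Next,

$$\sum_l|a_l|\le(kR)^k\sum_{l=0}^k\frac1{l!\,(k-l)!}=\frac{(2kR)^k}{k!}\le(2eR)^k.$$

Given $Z$ and $U$, the value $H_l(x)$ has mean $g_x(t_l)$ and standard deviation at most $1/\sqrt s$. Hence $E|H(x)-\sum_la_lg_x(t_l)|\le(2eR)^k/\sqrt s\le\xi/2$. ■

## 4 Boosting past the noise rate

We now call Extrapolate repeatedly with the same clean sample. Lemma 4 requires a weighting that is independent of $Z$, so we cannot apply it directly to the later rounds. We first analyze an ideal run that never looks at $Z$, and then show that the real run follows it.

### 4.1 The boosting algorithm

The booster maintains a function $G:X\to[-1,1]$, stored as the list of updates made so far. A point is *live* if $|G(x)|\le1-\epsilon/4$ and *dead* otherwise. Define

$$w(x,y)=\begin{cases}(1-yG(x))/4&\text{if $x$ is live,}\\0&\text{if $x$ is dead.}\end{cases}$$

This is a weighting. Let $\mu$ be its mass, and let $\rho=\Pr_{\mathcal D}[x\text{ is dead and }\mathrm{sgn}\,G(x)\ne f(x)]$. A misclassified live point has $w(x,f(x))\ge\frac14$, so

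$$\Pr_{\mathcal D}[\mathrm{sgn}\,G(x)\ne f(x)]\le4\mu+\rho. \tag{2}$$

Let $\delta$ be the allowed failure probability. Set $\sigma=\epsilon\gamma^2/64$ and $T=\lceil4/(\delta\sigma^2)\rceil$.

Both $\mu$ and $\rho$ have the form $E[\psi(x,f(x))]$ for a known $[0,1]$-valued function $\psi$. On a noisy example, $\frac{(1-\eta)\psi(x,y)-\eta\psi(x,-y)}{1-2\eta}$ is an unbiased estimate of this quantity. By Hoeffding's inequality, $n_0=O\big(\frac{\log(T/\delta)}{\epsilon^2(1-2\eta)^2}\big)$ noisy examples give both values to within $\epsilon/32$, except with probability $\delta/(4T)$.

Finally, set $W=bM+T(n_0+BM)$, which bounds the total number of examples drawn, and set $\xi=\delta\epsilon/(32TW)$.

**Algorithm:**

1. Draw the clean sample $Z$ of $bM$ examples. Set $G\equiv0$.
2. **Estimate:** Compute estimates $\hat\mu,\hat\rho$ from $n_0$ fresh noisy examples.
3. **Recalibrate if needed:** If $\hat\rho\ge\epsilon/2$, let $\Delta=-\mathrm{sgn}\,G$ on dead points and $\Delta=0$ on live points, and go to Step 6.
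4. **Stop if done:** If $\hat\mu<\epsilon/16$, halt and output $\mathrm{sgn}\,G$.
5. **Extrapolate and round:** Let $H=\mathrm{Extrapolate}(w,Z,\xi)$. Draw $\theta$ uniformly from $[-1,1]$. Let $\Delta=\mathrm{sgn}(H-\theta)$ on live points and $\Delta=0$ on dead points.
6. **Update:** Replace $G$ by $\mathrm{clip}(G+\sigma\Delta)$. If this was the $T$th update, output $\mathrm{sgn}\,G$. Otherwise go to Step 2.

### 4.2 Correctness and efficiency

The *ideal run* is the same algorithm with $H^*$ in place of $H$ in Step 5. By (c) and induction on the rounds, the whole ideal run is independent of $Z$.

**Lemma 5** *With probability at least $1-\delta/2$, the output of the ideal run has error at most $29\epsilon/32$.*

**Proof:** Consider a round whose estimates are accurate. If it halts in Step 4, then by (2) the error is at most $4\cdot\frac{3\epsilon}{32}+\frac{17\epsilon}{32}=\frac{29\epsilon}{32}$. If it does not halt, we claim that

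$$E\big[E_{\mathcal D}[(f-G)\Delta]\big]\ge\sigma, \tag{3}$$

where the outer expectation is over this round's $U$ and $\theta$.

Suppose the round recalibrates. Then $(f-G)\Delta$ is at least $1$ on misclassified dead points and at least $-\epsilon/4$ on the other dead points. So its mean is at least $\rho-\epsilon/4\ge7\epsilon/32\ge\sigma$.

Suppose instead that the round reaches Step 5, so that $\mu\ge\epsilon/32$. On live points $f(x)-G(x)=4w(x,f(x))f(x)$. Averaging $\mathrm{sgn}(H^*(x)-\theta)$ over $\theta$ gives $\mathrm{clip}(H^*(x))$, which is at least as close to $\bar h(x)\in[-1,1]$ as $H^*(x)$ is. By Lemma 1 and part 2 of Lemma 3, the left side of (3) is at least $4\mu(\gamma^2/4-\gamma^2/8)\ge\sigma$. This proves (3).

Let $\Psi=E_{\mathcal D}[(f-G)^2]$, which is initially $1$. Clipping cannot increase $\Psi$, and $|\Delta|\le1$. So by (3), such a round decreases $\Psi$ in expectation by at least $2\sigma^2-\sigma^2=\sigma^2$.

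Let $\mathcal E_j$ be the event that each of the first $j$ rounds has accurate estimates and does not halt in Step 4. It is determined before round $j$ draws $U$ and $\theta$. Let $\Psi_j$ be the potential after round $j$. The events are nested and $\Psi\ge0$, so telescoping gives

$$1\ge\sum_{j=1}^TE\big[\mathbf 1_{\mathcal E_j}(\Psi_{j-1}-\Psi_j)\big]\ge T\sigma^2\Pr[\mathcal E_T].$$

Thus $\Pr[\mathcal E_T]\le\delta/4$. Some estimate is inaccurate with probability at most $\delta/4$. Outside these two events, the run halts in Step 4 with accurate estimates. ■

**Lemma 6** *The real and ideal runs can be coupled so that, with probability at least $1-\delta/2$, their outputs differ on a set of $\mathcal D$-measure at most $3\epsilon/32$.*

**Proof:** Draw in advance the sample $Z$ and, for each of the $T$ rounds, the noisy examples, the coins of Extrapolate, and the threshold $\theta_j$. Both runs use these draws.

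Suppose the ideal run reaches Step 5 in round $j$, with weighting $w_j^*$ and function $H_j^*$. Let $H_j^\circ$ be what Extrapolate returns on $(w_j^*,Z,\xi)$ using that round's examples and coins. Call $x$ *unstable in round $j$* if

$$\mathrm{sgn}(H_j^\circ(x)-\theta_j)\ne\mathrm{sgn}(H_j^*(x)-\theta_j).$$

In all other rounds no point is unstable.

Condition on the history of the ideal run before Step 5 of round $j$. This fixes $w_j^*$ and leaves the distribution of $Z$ and of all later draws unchanged, so Lemma 4 applies. The threshold $\theta_j$ separates two numbers with probability at most half their distance. Hence each of the following is unstable in round $j$ with probability at most $\xi/2$:

- the point in a given position of $Z$;
- the point of a given noisy example from a later round;
- an independent test point $x\sim\mathcal D$.

By a union bound, except with probability $TW\xi/2\le\delta/64$, no round has an unstable point of the first two kinds. The set of all points that are unstable in some round has expected measure at most $T\xi/2\le\delta\epsilon/64$. By Markov's inequality, its measure is at most $3\epsilon/32$ except with probability $\delta/6$.

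Assume both good events hold. We show by induction that the two runs take the same steps, and that at the start of round $j$ their functions $G$ agree at every point that was not unstable in an earlier round. This is clear for $j=1$.

If it holds at the start of round $j$, then the functions agree on $Z$ and on all examples of round $j$. So the runs compute the same estimates and take the same branch. If they reach Step 5, the real run computes exactly $H_j^\circ$, because Extrapolate evaluates the weighting only at those points. The new value of $G(x)$ depends only on the old value, the branch, and the rounded value at $x$. This completes the induction, so the outputs agree at every point that is never unstable. ■

**Theorem 7** *Let $0<\epsilon\le\eta<\frac12$ and $0<\delta<1$, and let $r\ge3$ be an integer. Put*

$$R=\frac{8\eta}{\zeta\epsilon(1-2\eta)},\qquad\Gamma=\frac{mr}{\gamma\epsilon\delta\zeta(1-2\eta)}.$$

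*Given any $(\gamma,m,\zeta)$-weak learner, the booster outputs a hypothesis of error at most $\epsilon$ with probability at least $1-\delta$. It uses $O(r^2m/\epsilon)$ clean examples and $\Gamma^{O(1)}$ noisy examples. Its running time, and the time to evaluate its hypothesis, are at most $\Gamma^{O(1+\log R/\log r)}$.*

**Proof:** The error bound follows from Lemmas 5 and 6. The number of clean examples is $bM=O(r^2m/\epsilon)$. Each of $V$, $M$, $B$, $T$, $W$ and $1/\xi$ is at most $\Gamma^{O(1)}$. Hence $k=O(\log\Gamma/\log r)$ and $s\le\Gamma^{O(1+\log R/\log r)}$. Evaluating $G$ takes $O(Tks)$ steps, and the whole computation is polynomial in $T$, $W$, $k$ and $s$. ■

Taking $r=3$ and $r=\lceil3R^{c/2}\rceil$ gives the two bounds promised in Section 1.1.

**Corollary 8** *With $O(m/\epsilon)$ clean examples, error $\epsilon$ can be reached in time $\Gamma^{O(\log R)}$. For each fixed $0<c\le1$, with $O(R^cm/\epsilon)$ clean examples it can be reached in time $\mathrm{poly}(m,\frac1\gamma,\frac1\epsilon,\frac1\delta,\frac1\zeta,\frac1{1-2\eta})$.*

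## 5 Boosting with fewer clean examples is hard

Following [10], we use a weak learner that knows the target and reveals it only when shown a sample rich in distinct positive points. The learner of [10] must avoid all repetitions of rare points in that sample, which makes its sample size quadratic in the number of positive points it demands. By allowing a small fraction of repetitions we make the relation linear, as a tight bound requires.

In this section the booster may also make *label queries*, which return $f(x)$ for any $x$ it chooses.

**Theorem 9** *For every $0<\kappa<1$ there is a $c>0$ such that the following holds for all $0<\eta<\frac12$, $0<\epsilon\le(1-\kappa)\eta$, $\gamma\le c$ and $m\ge1/c$, and all sufficiently large $n$. There is a distribution over targets $f$ on $\{0,1\}^n$, and for each $f$ a noise-tolerant $\gamma$-weak learner $A_f$ for $\{f\}$, such that:*

1. *$A_f$ uses at most $m$ examples at noise rate $\frac14$ and confidence $\frac12$.*
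2. *Let $\mathcal D$ be uniform. Any black-box booster that uses at most $cm/\epsilon$ clean examples, $cm\eta/\epsilon$ label queries, and $e^{cm}$ calls to $A_f$ and $EX(f,\mathcal D,\eta)$ has error greater than $\epsilon$ with probability at least $\frac23$.*

Let $\gamma_0=\kappa/48$, and let $\ell$ be an integer chosen below. For a noise rate $\zeta<\frac12$ and a failure probability $\delta$, put

$$k_0=\left\lceil\frac{2\ln(3/(\gamma_0\delta))}{(1-2\zeta)^2}\right\rceil,\quad m_2=\max\left\{\ell,\left\lceil\frac{\ln(3/\delta)}{2\gamma_0^2}\right\rceil\right\},\quad m_1=\left\lceil\frac{3k_0m_2}{\gamma_0\delta}\right\rceil.$$

**Algorithm $A_f(\zeta,\delta)$:**

1. Draw $m_1$ examples. Call a point *frequent* if it occurs at least $k_0$ times, and *rare* otherwise.
2. Let $h_0$ be the majority label on frequent points and $-1$ on rare points.
3. Draw $m_2$ more examples. If they contain at least $(\frac12-4\gamma_0)m_2$ distinct points with $f(x)=1$, output $f$. Otherwise output $h_0$.

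**Lemma 10** *$A_f$ is a noise-tolerant $\gamma_0$-weak learner for $\{f\}$.*

**Proof:** Let the examples come from $EX(f,Q,\zeta)$. We identify three bad events, each of probability at most $\delta/3$.

First, by Hoeffding's inequality a frequent point gets the wrong label with probability at most $e^{-k_0(1-2\zeta)^2/2}\le\gamma_0\delta/3$. By Markov's inequality, the mislabeled frequent points have mass more than $\gamma_0$ with probability at most $\delta/3$.

Second, for a point $x$ of mass $q$,

$$q\Pr[x\text{ is rare}]=\sum_{i<k_0}\frac{i+1}{m_1+1}\Pr[\mathrm{Bin}(m_1+1,q)=i+1]\le\frac{k_0}{m_1}.$$

So the expected number of pairs of positions in Step 3 that hold the same rare point is at most $m_2^2k_0/m_1\le\gamma_0\delta m_2/3$. This number exceeds $\gamma_0m_2$ with probability at most $\delta/3$.

Third, let $u$ be the mass of the rare positive points. Fewer than $(u-\gamma_0)m_2$ positions in Step 3 hold such points with probability at most $e^{-2\gamma_0^2m_2}\le\delta/3$.

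Suppose none of these events occurs. If $u\le\frac12-2\gamma_0$, then both possible outputs have error at most $\frac12-\gamma_0$. Otherwise Step 3 sees at least $(u-2\gamma_0)m_2\ge(\frac12-4\gamma_0)m_2$ distinct positive points and outputs $f$. ■

### 5.1 Proof of Theorem 9

When $\zeta=\frac14$ and $\delta=\frac12$, we have $m_1+m_2=O_\kappa(\ell)$. So we may take $\ell=\lfloor c_1m\rfloor$, where $c_1>0$ depends only on $\kappa$. With $c\le\gamma_0$ small enough, Lemma 10 shows that $A_f$ is a $\gamma$-weak learner satisfying part 1.

Let $p=(1+\kappa/2)\epsilon$, so that $p\le(1-\kappa/2)\eta$. Choose the values $f(x)$ independently, each equal to $1$ with probability $p$. A point seen once with noisy label $1$ is positive with probability

$$\beta=\frac{p(1-\eta)}{p(1-\eta)+(1-p)\eta}.$$

Since $\beta/(1-\beta)\le p/\eta\le1-\kappa/2$, we have

$$\beta\le2\epsilon/\eta\qquad\text{and}\qquad\beta\le\tfrac12-\tfrac\kappa8=\tfrac12-6\gamma_0.$$

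A point that is unseen, or seen once with noisy label $-1$, is positive with probability at most $p\le\beta$.

Run the booster with a modified weak learner that always outputs $h_0$, and so makes no use of $f$. Call an invocation a *hit* if it passes the test in Step 3. The real and modified runs coincide unless there is a hit. It therefore suffices to show that, with probability at least $\frac23$, the modified run has no hit and has error greater than $\epsilon$.

Abort the run if a randomly drawn point equals a point drawn or queried earlier. This happens with probability $o(1)$ as $n\to\infty$. Call a point *revealed* if it was a clean example or the subject of a label query. The likelihood of the booster's view is a product over points. So at any time before an abort, conditioned on the view, the unrevealed values of $f$ are independent and each equals $1$ with probability at most $\beta$.

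It follows that the expected number of revealed positive points is at most

$$p\cdot\frac{cm}\epsilon+\beta\cdot\frac{cm\eta}\epsilon\le4cm.$$

For small enough $c$, Markov's inequality shows that this number is at most $\gamma_0\ell$ except with probability $\frac18$.

Condition on a complete view that did not abort and has at most $\gamma_0\ell$ revealed positive points. This fixes the inputs to all invocations. A hit requires at least $(\frac12-5\gamma_0)m_2$ positives among at most $m_2$ distinct unrevealed points. By Hoeffding's inequality this has probability at most $e^{-2\gamma_0^2m_2}\le e^{-2\gamma_0^2\ell}$, whatever values of $\zeta$ and $\delta$ the booster supplied. For small enough $c$ and $m\ge1/c$, the probability of any hit is then at most $e^{cm-2\gamma_0^2\ell}\le\frac18$.

The view also fixes the output hypothesis. All but an $o(1)$ fraction of the points were never drawn or queried, and on each of them the hypothesis errs independently with probability at least $p$. So its error is at least $(1+\kappa/4)\epsilon$ with probability $1-o(1)$. The failure probabilities sum to $\frac14+o(1)<\frac13$. ■

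The theorem is unconditional because it limits only oracle calls and lets $A_f$ contain a random function. If one-way functions exist, $f$ can be replaced by a $p$-biased pseudorandom function as in [10], which makes $A_f$ efficient. The bound then holds for polynomial-time boosters and polynomially bounded parameters. This is because simulating the modified run, detecting hits, and estimating the error require only oracle access to $f$.

## 6 Boosting without noise tolerance or without noisy data

Noise tolerance entered our analysis only through the parameter $\zeta$, and every learner tolerates a little noise.

**Corollary 11** *Suppose that for every distribution, given $m$ clean examples, $A$ achieves error at most $\frac12-\gamma$ with probability at least $\frac12$. Then Theorem 7 and Corollary 8 apply to $A$ with $\zeta=1/(4m)$. In particular, $O(m/\epsilon)$ clean examples suffice in quasi-polynomial time.*

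**Proof:** We may assume that $A$ returns a hypothesis on every input, by cutting it off at its time bound. At noise rate $1/(4m)$, no label is flipped with probability at least $\frac34$, independently of the points. So $E[\mathrm{cor}_Q(h)^2]\ge\frac34\cdot\frac12\cdot(2\gamma)^2\ge\gamma^2$. ■

If we remove the noisy examples instead, the dependence on $\gamma$ returns.

**Proposition 12** *For every $m$ and every $\gamma\le\frac1{32}$, there is a class with a $(\gamma,m,\frac14)$-weak learner such that learning it from clean examples alone, with $\epsilon\le\frac18$ and $\delta\le\frac1{100}$, requires $\Omega(m/(\gamma\epsilon))$ examples.*

**Proof:** Take all functions on $d=\lfloor m/(16\gamma)\rfloor\ge2m$ points. The weak learner repeats the first label it saw for each point in its sample, and assigns random signs to the other points.

Under any $Q$, the points of mass at least $1/(2d)$ have total mass at least $\frac12$. Each of them is seen with probability at least $1-e^{-m/(2d)}\ge m/(4d)$. At noise rate $\frac14$, a label that was seen has correlation $\frac12$ with the truth. So $E[\mathrm{cor}_Q(h)]\ge m/(16d)\ge\gamma$, and hence $E[\mathrm{cor}_Q(h)^2]\ge\gamma^2$.

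The class has VC dimension $d\ge2$, and any such class requires $\Omega(d/\epsilon)$ examples in this range of $\epsilon$ and $\delta$ [4]. ■

## 7 Conclusions

Passing the noise rate by a constant factor costs $\Theta(m/\epsilon)$ clean examples, however small the weak learner's advantage is. The clean sample serves only to speed up a computation whose result is determined by the noisy data, and this is why it can be reused in every round.

Two gaps remain. When $R$ is unbounded, we attain $O(m/\epsilon)$ only in quasi-polynomial time, and we do not know whether polynomial time requires any of the extra factor $R^c$. For boosters that choose which points to have labeled, our bounds are $\Omega(m\eta/\epsilon)$ and $O(m/\epsilon)$. These match for each fixed noise rate, but not as $\eta\to0$.
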